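# A Sharp Residual Threshold and an Order-Optimal Hybrid Gauss-Newton Method for Full-Rank Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the size of the residual governs the worst-case number of residual and Jacobian evaluations in nonlinear least squares. We assume a bounded level set, a full-rank Jacobian satisfying an affine invariant Lipschitz condition, and a residual surface of reach at least $R$. Let $\rho_0$ and $\rho$ be the norms of the initial and the optimal residual. If $\rho_0+\rho<2R$, a new hybrid Gauss-Newton method computes the residual of a global minimizer to accuracy $\epsilon R$ in
$$O\Big(\log\log\frac1\epsilon+\frac{\log(1/\epsilon)}{\operatorname{arccosh}(R/\rho)}\Big)$$
evaluations, plus an explicit term independent of $\epsilon$. The method is not given $\rho$, and convexity is not assumed. For $\epsilon\le(1-\rho/R)/10$, no deterministic method has a dimension-free bound of smaller order. The threshold $2R$ is sharp. If $\rho_0+\rho>2R$ and $\rho_0>\rho$, no fixed number of evaluations guarantees approaching the global minimum. In that case the dimension-free deterministic complexity of finding an $\epsilon$-stationary point has order $\epsilon^{-2}$, which the same method attains.

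**Keywords.** Nonlinear least squares, Gauss-Newton method, hybrid method, reach, acceleration, evaluation complexity.

**AMS subject classification.** 65K05, 90C26, 90C60

## 1 Introduction

We study the cost of solving the nonlinear least squares problem
$$\min f(x)=\tfrac12\|r(x)\|^2,\quad x\in\mathbb R^n,\tag{1.1}$$
where $r:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J(x)$, and $\|\cdot\|$ is the Euclidean norm. An *evaluation* returns $r(x)$ and $J(x)$. With $J^+$ the pseudoinverse and $x_0$ the starting point, we write
$$P(x)=J(x)J(x)^+,\quad g(x)=P(x)r(x),\quad \rho_0=\|r(x_0)\|,\quad \rho=\min_x\|r(x)\|,\quad f^*=\tfrac12\rho^2 .$$
The projected residual $g$ vanishes exactly at stationary points, and $\nabla f=J^Tg$.

Methods for (1.1) are designed around the distinction between zero, small and large residuals. Our aim is to find the best worst-case performance in each case, to locate the boundaries between the cases, and to attain that performance with one method.

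Let us review what is known. The Gauss-Newton method converges quadratically at a regular zero of $r$. At a nonzero residual, its asymptotic factor is the residual norm times a normal curvature of the surface $r(\mathbb R^n)$ [17]. Structured quasi-Newton methods [7, 12] restore superlinear convergence by approximating the second order part of $\nabla^2f$. Fletcher and Xu [11] switch between Gauss-Newton and BFGS steps. Zhou and Chen [21] gave a hybrid method with $\liminf\|\nabla f(x_k)\|=0$. At a nondegenerate minimizer it converges quadratically for zero residuals, and superlinearly when the second order part is positive definite and the switch tolerance is small. These rates are asymptotic. They do not bound the work from the starting point, nor say how much of that work is unavoidable.

We measure nonlinearity by two constants $R>0$ and $\omega\ge1$:
$$\|(I-P(x))(r(x')-r(x))\|\le\frac1{2R}\|r(x')-r(x)\|^2,\tag{1.2}$$
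$$\|(J(x+d)-J(x))u\|\le\frac\omega R\|J(x)d\|\,\|J(x)u\|.\tag{1.3}$$
Inequality (1.2) is Federer's condition for reach at least $R$ [10]: no open ball of radius $R$ tangent to the surface meets it. Inequality (1.3) is an affine invariant Lipschitz condition of the kind used in [8]. In the language of Bates and Watts [2], the first controls intrinsic curvature, while the second also controls parameter effects. Neither constant changes under an invertible linear change of variables.

Yudin and Gasnikov [18] recently gave lower bounds and matching Gauss-Newton type methods under a Polyak-Łojasiewicz type condition. For nonzero residuals they transfer the lower bound of [19], which rules out acceleration under that condition alone. Under (1.2) the Polyak-Łojasiewicz constant can be as small as $1-\rho/R$. We show that the cost nevertheless grows only like its inverse square root.

There are two obstacles to such a result. First, $f$ need not be convex, and where $\|r\|>R$ it need not even be convex along geodesics of the surface. Second, accelerated Riemannian methods [13, 14, 20] use the exponential map and its inverse, which evaluations of $r$ and $J$ do not provide.

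We keep the momentum in the ambient space $\mathbb R^m$ and move toward the extrapolated point by a Gauss-Newton step. What remains of the displacement is almost normal to the surface, so it almost drops out of Nesterov's argument. Shifting the residual by a constant vector handles the region $\|r\|>R$. The resulting orders are as follows, apart from terms independent of $\epsilon$. The lower bounds concern deterministic methods in unrestricted dimension.

| Residuals | Goal | Order of evaluations |
|---|---|---|
| $\rho=0$, $\rho_0<2R$ | global minimizer | $\log\log(1/\epsilon)$ |
| $\rho>0$, $\rho_0+\rho<2R$ | global minimizer | $\log\log(1/\epsilon)+\log(1/\epsilon)/\operatorname{arccosh}(R/\rho)$ |
| $\rho_0+\rho\ge2R$, $\rho_0>\rho$ | global minimizer | no finite bound |
| $\rho_0+\rho>2R$, $\rho_0>\rho$ | stationary point | $\epsilon^{-2}$ |

Several ingredients are borrowed. The absence of spurious minima near a surface of small curvature is classical [5, 6], and gradient projection on sets of positive reach is analyzed in [1]. Our Lyapunov function is a form of Nesterov's estimate sequence [16]. Acceleration inside proximal steps is used in [3], and shifting the data is related to the continuation method of [9]. The lower bounds embed hard functions from [4, 16] and use the resisting oracle of [15].

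Section 2 presents and analyzes the method. Section 3 proves the lower bounds and compares the method with that of [21].

## 2 Algorithm and convergence analysis

The following assumption is in force throughout this section.

**Assumption A.** There are $R>0$ and $\omega\ge1$ such that, with $\Omega=\{x:\|r(x)\|\le\rho_0+2R\}$:

(I) $\Omega$ is bounded and $J$ has full column rank on $\Omega$.

(II) (1.2) holds for all $x,x'\in\Omega$.

(III) (1.3) holds for all $x\in\Omega$, all $u$, and all $d$ with $\|J(x)d\|\le R/(2\omega)$.

By compactness, every injective $C^2$ map with full-rank Jacobian and bounded level sets satisfies Assumption A for some $R$ and $\omega$. Dividing $r$ by $R$, **we take $R=1$ from now on.** The letters $C,c$ denote positive absolute constants that may change from line to line.

For $b\in\mathbb R^m$ put
$$F_b(x)=\tfrac12\|r(x)-b\|^2,\qquad G_b(x)=P(x)(r(x)-b).$$
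The method rests on two observations. The first says that $F_b$ behaves like a strongly convex function of the residual wherever $\|r-b\|<1$.

**Lemma 2.1.** *Let $x,x'\in\Omega$, $s=r(x')-r(x)$ and $t=\|r(x)\|$. Then*
$$\big|F_b(x')-F_b(x)-G_b(x)^Ts-\tfrac12\|s\|^2\big|\le\tfrac12\|r(x)-b\|\,\|s\|^2,\tag{2.1}$$
$$\|g(x)\|^2\ge\tfrac t2\big[(1-\rho)^2-(1-t)^2\big]=\tfrac t2(t-\rho)(2-\rho-t).\tag{2.2}$$

*Proof.* The expression on the left of (2.1) is $|(r(x)-b)^T(I-P(x))s|$, so (1.2) gives (2.1).

Let $w=(I-P(x))r(x)$. Inequality (2.2) is immediate if $\rho\ge1$ or $w=0$. Otherwise put $z=r(x)-w/\|w\|$, and let $r^*$ be an optimal residual. By (1.2),
$$\|r^*-z\|^2=\|r^*-r(x)\|^2+2w^T(r^*-r(x))/\|w\|+1\ge1 .$$
Hence $\|z\|\ge1-\rho$. Since $t^2-\|w\|^2=\|g(x)\|^2$, we also have
$$\|z\|^2=(1-t)^2+2(t-\|w\|)\le(1-t)^2+2\|g(x)\|^2/t.$$
This proves (2.2). □

The second observation describes a Gauss-Newton step toward an arbitrary target $r(x)+u$.

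**Lemma 2.2.** *Let $x\in\Omega$, $\omega\|u\|\le\frac12$ and $x'=x+J(x)^+u$. Then*
$$\|r(x')-r(x)-P(x)u\|\le\tfrac\omega2\|u\|^2,\qquad \|P(x')(r(x)+u-r(x'))\|\le\tfrac32\omega\|u\|^2.\tag{2.3}$$
*If $\|b\|\le\rho_0$ and $\|r(x)-b\|\le1$, then for $0\le\ell\le1/(2\omega)$,*
$$\tfrac34\ell\|G_b(x)\|\le F_b(x)-\min F_b+\tfrac{25}{16}\ell^2,\tag{2.4}$$
$$\|G_b(x)\|^2\le12\omega\,(F_b(x)-\min F_b).\tag{2.5}$$

*Proof.* Write $J,P$ and $J',P'$ for the matrices at $x$ and $x'$. Integrating (1.3) along the step gives the first bound in (2.3). For every $v$, (1.3) yields $\|J'v\|\ge\frac12\|Jv\|$ and $\|(I-P)J'v\|\le\omega\|Pu\|\|Jv\|$. Thus $\|P'(I-P)\|\le2\omega\|Pu\|$, and
$$\|P'(I-P)u\|\le2\omega\|Pu\|\|(I-P)u\|\le\omega\|u\|^2 .$$
Adding the first bound gives the second.

For (2.4), we may suppose $G_b(x)\ne0$ and take $u=-\ell G_b(x)/\|G_b(x)\|$. Then $r(x')-r(x)$ is within $\ell/4$ of $u$. So $x'\in\Omega$, and the upper bound in (2.1) gives (2.4). Taking $\ell=\|G_b(x)\|/(4\omega)$ gives (2.5). □

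**Definition 2.1.** Given $x$ and $\lambda,\alpha>0$, set
$$b=\frac{\lambda\,r(x)}{1+\lambda},\quad \mu=\frac{\lambda}{3(1+\lambda)},\quad h=\frac{\alpha^2}\mu,\quad K=\Big\lceil\frac3\alpha\Big\rceil,\quad \hat x_0=x,\quad v_0=r(x).$$
The *cycle* $\mathcal C(x,\lambda,\alpha)$ performs the following steps for $i=0,\dots,K-1$ and returns $\hat x_K$:
$$\begin{aligned}
\tilde x_i&=\hat x_i+\tfrac\alpha{1+\alpha}J(\hat x_i)^+(v_i-r(\hat x_i)),\\
\hat x_{i+1}&=\tilde x_i-hJ(\tilde x_i)^+G_b(\tilde x_i),\\
v_{i+1}&=(1-\alpha)v_i+\alpha\big(r(\tilde x_i)-G_b(\tilde x_i)/\mu\big).
\end{aligned}$$
For $g(x)\ne0$ we also define
$$E=\min\Big\{\frac16,\frac{\|g(x)\|^2}{\mu^2}\Big\},\qquad \bar\alpha(x,\lambda)=\min\Big\{\sqrt{\frac\mu{50}},\frac1{72\omega^2E}\Big\}.$$

Below, $r_k,g_k,f_k$ denote values at $x_k$.

**Algorithm 2.1 (Hybrid accelerated Gauss-Newton method)**

Step 1. Given $x_0$, set $\Gamma_0=\max\{\frac12,f_0\}$ and $k:=0$.

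Step 2. If $g_k=0$, stop.

Step 3. If $\|r_k\|\le\frac1{20}$ and $\omega\|g_k\|\le\frac14$, set $x_{k+1}=x_k-J(x_k)^+r_k$ and $\Gamma_{k+1}=\Gamma_k$, and go to Step 6.

Step 4. Set $\lambda_k=54\Gamma_k$ and $x_{k+1}=\mathcal C(x_k,\lambda_k,\bar\alpha(x_k,\lambda_k))$.

Step 5. If both $|f_k-\frac12|$ and $|f_{k+1}-\frac12|$ are at most $10^{-4}\Gamma_k$, set $\Gamma_{k+1}=\Gamma_k/2$. Otherwise set $\Gamma_{k+1}=\Gamma_k$.

Step 6. Set $k:=k+1$ and go to Step 2.

**Remark 2.1.** The method stores no Hessian approximation. It uses $R$ and $\omega$, but not $\rho$: Step 5 learns the scale of $1-\rho$. With $\mu_k,E_k$ the values in Definition 2.1, the number of evaluations in Step 4 is
$$2K\le C(\mu_k^{-1/2}+\omega^2E_k).\tag{2.6}$$

We analyze the two kinds of iteration in turn. Put $\Delta_k=f_k-f^*$.

**Lemma 2.3.** *If $\|r_k\|\le\rho_0$ and the step in Step 3 is taken, then*
$$f_k-f_{k+1}\ge\tfrac14\|g_k\|^2,\qquad \Delta_{k+1}\le\min\{\tfrac16,\ 3\|r_k\|+\omega^2\Delta_k\}\,\Delta_k .$$

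*Proof.* Let $t=\|r_k\|$. By (2.3), $r_{k+1}-r_k=-g_k+\zeta$ with $\|\zeta\|\le\frac\omega2\|g_k\|^2\le\frac18\|g_k\|$. The upper bound in (2.1) gives
$$f_k-f_{k+1}\ge\tfrac12\|g_k\|^2\big(1-\tfrac14\omega^2\|g_k\|^2-\tfrac{81}{64}t\big)\ge\tfrac14\|g_k\|^2 .$$
The lower bound in (2.1), with $x'$ a global minimizer, gives $\frac12\|g_k\|^2\ge(1-t)\Delta_k$. Therefore
$$\Delta_{k+1}\le\big(3t+\tfrac14\omega^2\|g_k\|^2\big)\Delta_k.$$
The factor is at most $\frac3{20}+\frac1{64}<\frac16$, and $\|g_k\|^2\le4\Delta_k$. □

The next lemma is the main step of the analysis.

**Lemma 2.4.** *Let $\|r(x)\|\le\rho_0$ and $g(x)\neq0$, and let $\Gamma>0$ satisfy*
$$f(x)\le\tfrac12+\Gamma,\qquad f^*\ge\tfrac12-\Gamma.\tag{2.7}$$
*Let $\lambda=54\Gamma$, $0<\alpha\le\bar\alpha(x,\lambda)$ and $x^+=\mathcal C(x,\lambda,\alpha)$. Let $\bar x$ minimize $f(\cdot)+\frac\lambda2\|r(\cdot)-r(x)\|^2$, with minimum value $f(x)-D$. Then*
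$$f(x)-f(x^+)\ge\frac D2\ge\frac{\|g(x)\|^2}{24\omega(1+\lambda)},\tag{2.8}$$
$$\|g(\bar x)\|^2\le3\lambda D,\qquad f(x)-\tfrac52D\le f(\bar x)\le f(x).\tag{2.9}$$

*Proof.* Write $F=F_b$. The function minimized by $\bar x$ is $(1+\lambda)F$ plus a constant. Since $\|r(x)\|\le1+\Gamma\le1+\lambda/3$, we have $\|r(x)-b\|\le1-2\mu$. All points with $F\le\frac12$ lie in $\Omega$, so $\bar x$ exists and $G_b(\bar x)=0$. Put $p=r(\bar x)$ and $\bar F=F(\bar x)$. By (2.1),
$$F(x')-\bar F\ge\mu\|r(x')-p\|^2\quad\text{for all }x'\in\Omega.\tag{2.10}$$

Taking $x'=x$ gives $D\ge\frac\lambda3\|r(x)-p\|^2$. We also have
$$g(\bar x)=\lambda P(\bar x)(r(x)-p),\qquad f(\bar x)=f(x)-D-\tfrac\lambda2\|r(x)-p\|^2 .$$
This proves (2.9). The second inequality in (2.8) follows from (2.5), because $G_b(x)=g(x)/(1+\lambda)$.

It remains to prove the first inequality in (2.8). Let $D'=D/(1+\lambda)=F(x)-\bar F$. By (2.7), $D\le2\Gamma$, so $D'\le\mu/9$. By (2.1), $D'\le\|g(x)\|^2/(4\mu)$. Define
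$$V_i=F(\hat x_i)-\bar F+\tfrac\mu2\|v_i-p\|^2 .$$
Then (2.10) gives $V_0\le\frac32D'\le E\mu$. We show that
$$V_i\le E\mu\quad\Longrightarrow\quad V_{i+1}\le(1-\alpha/2)V_i.\tag{2.11}$$

Fix $i$ with $V_i\le E\mu$, and abbreviate
$$V=V_i,\quad v=v_i,\quad z=r(\hat x_i),\quad y=r(\tilde x_i),\quad G=G_b(\tilde x_i),\quad w=\frac{z+\alpha v}{1+\alpha}.$$
The choice of $\alpha$ and the bound $\mu<\frac13$ give
$$h\le\tfrac1{50},\qquad\alpha<\tfrac1{10},\qquad\omega^2hV\le\alpha/72.\tag{2.12}$$

We first check that $\tilde x_i$ stays in the region of strong convexity. We have $\|z-b\|^2\le(1-2\mu)^2+2V\le1$. With $a=\|w-z\|$, (2.10) gives
$$a^2\le2\alpha^2(\|v-p\|^2+\|z-p\|^2)\le4hV.$$
Thus $\omega a\le\frac12$, and (2.3) with $u=w-z$ yields
$$\|y-z\|\le\tfrac54a,\qquad\|P(\tilde x_i)(w-y)\|\le6\omega hV.\tag{2.13}$$
By (2.1), and (2.4) with $\ell=a$,
$$F(\tilde x_i)-\bar F\le V+\tfrac54a\|G_b(\hat x_i)\|+\tfrac{25}{16}a^2\le\tfrac83V+\tfrac{25}6a^2\le3V.$$
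Hence $\|y-b\|^2\le(1-2\mu)^2+\mu\le(1-\mu)^2$. Applying (2.1) at $\tilde x_i$ now gives
$$\bar F\ge F(\tilde x_i)+G^T(p-y)+\tfrac\mu2\|p-y\|^2,\qquad F(\hat x_i)\ge F(\tilde x_i)+G^T(z-y).\tag{2.14}$$

Next, (2.4) with $\ell=1/(2\omega)$ gives $\|G\|\le8\omega V+25/(24\omega)$. So $\omega h\|G\|\le0.04$ by (2.12). From (2.3) and (2.1),
$$F(\hat x_{i+1})\le F(\tilde x_i)-0.98h\|G\|^2+1.02^2h^2\|G\|^2\le F(\tilde x_i)-\tfrac34h\|G\|^2.\tag{2.15}$$

Finally, expanding the square and using its convexity,
$$\begin{aligned}
\tfrac\mu2\|v_{i+1}-p\|^2\le{}&(1-\alpha)\tfrac\mu2\|v-p\|^2+\alpha\big[\tfrac\mu2\|p-y\|^2+G^T(p-y)\big]\\
&-\alpha(1-\alpha)G^T(v-y)+\tfrac h2\|G\|^2 .
\end{aligned}$$
Add (2.15) and use both inequalities in (2.14). Since $(z-y)+\alpha(v-y)=(1+\alpha)(w-y)$, we obtain
$$V_{i+1}\le(1-\alpha)V-(1-\alpha^2)G^T(w-y)-\tfrac h4\|G\|^2 .$$
The vector $G$ lies in the range of $P(\tilde x_i)$. Therefore (2.13) and (2.12) give
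$$|G^T(w-y)|\le6\omega hV\|G\|\le\tfrac h4\|G\|^2+36\omega^2hV^2\le\tfrac h4\|G\|^2+\tfrac\alpha2V.$$
This proves (2.11). Consequently $F(x^+)-\bar F\le\frac32e^{-3/2}D'\le D'/2$, which implies $f(x^+)\le f(x)-D/2$. □

**Lemma 2.5.** *The sequence $\{f_k\}$ decreases, and (2.7) holds for every pair $(x_k,\Gamma_k)$.*

*Proof.* Condition (2.7) holds for $k=0$. If it holds at $k$, then $f_{k+1}<f_k$ by Lemmas 2.3 and 2.4. We only need to show that $f^*\ge\frac12-\Gamma/2$ when $\Gamma=\Gamma_k$ is halved. This is trivial for $\Gamma\ge1$, so let $\Gamma<1$ and $\eta=10^{-4}$.

The test in Step 5 and (2.8) give $D\le4\eta\Gamma$. By (2.9),
$$|f(\bar x)-\tfrac12|\le11\eta\Gamma,\qquad\|g(\bar x)\|^2\le648\eta\Gamma^2 .$$
Thus $t=\|r(\bar x)\|$ satisfies $|1-t|\le22\eta\Gamma$. Inequality (2.2) yields
$$(1-\rho)^2\le(484\eta^2+1310\eta)\Gamma^2\le\Gamma^2/4 .$$
Hence $\frac12-f^*\le|1-\rho|\le\Gamma/2$. □

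We now obtain global convergence from any starting point.

**Theorem 2.1.** *Let Assumption A hold. Then Algorithm 2.1 stops at a stationary point, or $g_k\to0$. For each $\epsilon\in(0,1)$ it reaches $\|g_k\|\le\epsilon$ within $C_0\epsilon^{-2}$ evaluations, where $C_0$ depends only on $\omega$ and $\rho_0$.*

*Proof.* In this proof, constants may depend on $\omega$ and $\rho_0$. Lemmas 2.3 and 2.4 give $f_k-f_{k+1}\ge c\|g_k\|^2$, so $g_k\to0$.

By (2.7), $\Delta_k\le2\Gamma_k$. Hence at most $C\Gamma/\epsilon^2$ iterations have $\Gamma_k=\Gamma$ and $\|g_k\|>\epsilon$. By (2.6), each costs at most $C(1+\Gamma^{-1/2})$ evaluations. Summing over $\Gamma=2^{-j}\Gamma_0$, $j\ge0$, proves the bound. □

For convergence to a global minimizer we need one more condition.

**Assumption B.** $\rho_0+\rho<2$.

Under Assumption B we write
$$\gamma=1-\rho,\qquad\delta=2-\rho_0-\rho\in(0,2\gamma],\qquad\vartheta=\operatorname{arccosh}(1/\rho),$$
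with $\vartheta=\infty$ when $\rho=0$, and
$$\Lambda(\rho,\epsilon)=\log\log\frac1\epsilon+\frac1\vartheta\log\frac1\epsilon .$$
If $r^*$ is an optimal residual, (2.1) gives
$$f(x)-f^*\ge\tfrac\gamma2\|r(x)-r^*\|^2\quad\text{on }\Omega.\tag{2.16}$$
In particular $r^*$ is unique. For $\|r(x)\|\le\rho_0$ we measure progress by
$$Q(x)=\frac{f(x)-f^*}{2-\rho-\|r(x)\|}.$$
This quantity decreases whenever $f$ does. Moreover,
$$Q(x_0)\le2\gamma/\delta,\qquad f(x)-f^*\le2\gamma Q(x),\qquad|f(x)-\tfrac12|\le\tfrac32\gamma.\tag{2.17}$$

**Lemma 2.6.** *Under Assumption B and the hypotheses of Lemma 2.4,*
$$Q(x^+)\le\Big(1+\frac\gamma{56\lambda}\Big)^{-1}Q(x).$$

*Proof.* Put $\Delta=f(x)-f^*$ and $d=2-\rho-\|r(x)\|$. Combining (2.9) with (2.2) at $\bar x$,
$$3\lambda D\ge\|g(\bar x)\|^2\ge\tfrac d2(f(\bar x)-f^*)\ge\tfrac d2\big(\Delta-\tfrac52D\big).$$
By (2.7), $\Gamma\ge\frac12-f^*\ge\gamma/2$, so $\frac52d\le5\gamma\le\lambda$. It follows that $D\ge d\Delta/(7\lambda)$.

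Thus the cycle decreases $f$ by at least $d\Delta/(14\lambda)$. Because $\|r(x)\|\le2$, it decreases $\|r\|$ by at least half that amount. Hence
$$Q(x^+)\le\frac{1-d/(14\lambda)}{1+\Delta/(28\lambda)}\,Q(x).$$
If $\|r(x)\|\le1$, then $d\ge\gamma$. Otherwise $\Delta>\gamma/2$. The claim follows in both cases. □

**Theorem 2.2.** *Let Assumptions A and B hold, and let $0<\epsilon\le\frac1{10}$. Algorithm 2.1 reaches $\Delta_k\le\gamma\epsilon^2/2$, and hence $\|r_k-r^*\|\le\epsilon$, within*
$$C\Big[\Lambda(\rho,\epsilon)+\frac1{\sqrt\gamma}\log\frac{4\gamma}\delta+\omega^2\log\frac{4\omega}\delta\Big]\tag{2.18}$$
*evaluations, where $C$ is an absolute constant. If $\rho=0$, then $\|r_{k+1}\|\le\omega\|r_k\|^2$ for all large $k$.*

*Proof.* We first show that, for $0<\eta\le1$, the method reaches $Q(x_k)\le\eta$ within
$$C\Big[\frac1{\sqrt\gamma}\log\frac{4\gamma}{\delta\eta}+\omega^2\log\frac{4\omega}\delta\Big]\tag{2.19}$$
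evaluations. By (2.7), $\gamma/2\le\Gamma_k\le2$, and so $\mu_k\ge c\Gamma_k$.

Let $k_1$ be the first index with $\Gamma_k\le15000\gamma$. If $k_1>0$, then $\rho>\frac1{20}$ and Step 3 is never used. By (2.17), $\Gamma_k$ is then halved at every $k<k_1$. Consequently
$$k_1\le\log_2(4/\gamma),\qquad\sum_{k<k_1}\mu_k^{-1/2}\le C\gamma^{-1/2}.$$
For $k\ge k_1$, Lemmas 2.3 and 2.6 show that $Q(x_k)$ contracts by an absolute factor at each iteration. The terms $\mu_k^{-1/2}$ in (2.6) therefore sum to at most the first term of (2.19).

Now consider the terms $\omega^2E_k$, each of which is at most $\omega^2/6$. After $C\log(4\omega/\delta)$ iterations we have $Q(x_k)\le\gamma/(4\omega^3)$. From then on $\Delta_k\le\gamma^2/(2\omega^3)$, so $\|r_k\|\le1$. By (2.5), $\|g_k\|^2\le6\gamma^2/\omega^2$, and thus $\omega^2E_k\le C$. This proves (2.19).

Suppose $\rho>\frac1{100}$. Then $\vartheta^2/2\le\cosh\vartheta-1\le100\gamma$. So (2.18) follows from (2.17) and (2.19) with $\eta=\epsilon^2/4$.

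Suppose $\rho\le\frac1{100}$. By (2.19), we have $\sqrt{\Delta_k}\le10^{-2}\omega^{-2}$ after $C\omega^2\log(4\omega/\delta)$ evaluations. Then $\|r_k\|\le\rho+\sqrt{2\Delta_k}<\frac1{20}$, and (2.5) gives $\omega\|g_k\|<\frac14$. All further iterations use Step 3, and Lemma 2.3 gives
$$\Delta_{k+1}\le\big(3\rho+5\sqrt{\Delta_k}\big)\Delta_k\le\max\{\rho^{1/2},\Delta_k^{1/4}\}\,\Delta_k .$$
Before $\Delta_k\le\epsilon^2/4$, the maximum can equal $\Delta_k^{1/4}$ at most $C\log\log(1/\epsilon)$ times. It can equal $\rho^{1/2}$ at most $1+C\log(1/\epsilon)/\log(1/\rho)$ times. Since $\vartheta\le2\log(1/\rho)$, this proves (2.18).

If $\rho=0$, then (1.2) gives $\|r_k-g_k\|\le\frac12\|r_k\|^2$. Together with (2.3), this proves the last assertion. □

Knowledge of $R$ and $\omega$ can be exchanged for logarithmic factors and a linear rate.

**Corollary 2.1.** *There is a method with no problem-dependent input which, under Assumptions A and B, reaches $\|r(x)-r^*\|\le\epsilon\le1$ within*
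$$CM\log^3M\,\log\frac{4\gamma}{\delta\epsilon}$$
*evaluations, where $M=\omega^2+\gamma^{-1/2}$.*

*Proof.* A cycle is unaffected by scaling $r$, so it can be run without knowing $R$. In round $s=1,2,\dots$, for all integers $1\le i\le s$ and $-2i\le j\le7$, run $\lfloor2^{s-i}/i^3\rfloor$ cycles with $(\lambda,\alpha)=(2^j,2^{-i})$. Accept the result of a cycle only if it lowers $f$. Round $s$ costs at most $C2^s$ evaluations.

Take $2^j\in[81\gamma,162\gamma)$, and let $i$ be least with $2^{-i}\le\min\{\sqrt{\mu/50},1/(12\omega^2)\}$. Then $2^i\le CM$ and $-2i\le j\le7$. By (2.17), Lemma 2.6 applies to every cycle with this pair and contracts $Q$ by an absolute factor. The other cycles do not increase $Q$. Hence the accuracy is reached once $2^{s-i}/i^3\ge C\log(4\gamma/(\delta\epsilon))$. □

## 3 Lower bounds and comparison

A *deterministic method* generates points $x^0=0,x^1,\dots$, where $x^N$ is an arbitrary function of the evaluations at $x^0,\dots,x^{N-1}$. It may know the dimensions and the parameters of the problem class. Every problem in this section satisfies Assumption A with $R=\omega=1$.

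Call $\phi:\mathbb R^T\to\mathbb R$ a *chain* if $\nabla\phi(\xi)$ is supported on the first $i+1$ coordinates whenever $\xi$ is supported on the first $i$, for $0\le i<T$. The following argument is standard [4, 15].

**Lemma 3.1.** *Let $\phi$ be a chain, $N<T$ and $n=T+N$. Consider problems indexed by matrices $U=(u_1,\dots,u_T)$ with orthonormal columns. Suppose the evaluation at $x$ depends on $U$ only through $\phi(U^Tx)$ and $U\nabla\phi(U^Tx)$. Then for every deterministic method there is $U$ such that $x^0,\dots,x^N$ are orthogonal to $u_{N+1},\dots,u_T$.*

*Proof.* If $x^i$ is orthogonal to all $u_j$ with $j>i$, its evaluation depends only on $u_1,\dots,u_{i+1}$. We may therefore choose the columns successively, taking $u_{i+1}$ orthogonal to the earlier columns and to $x^0,\dots,x^{\min(i,N)}$. □

We shall use graphs $r(x)=(x,\psi(x))$ with $\|\nabla^2\psi\|\le1$. For these,
$$\|J(x)u\|\ge\|u\|,\qquad\|r(x+d)-r(x)\|\ge\|d\|,\qquad\|r(x+d)-r(x)-J(x)d\|\le\tfrac12\|d\|^2 .$$
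Thus (1.2) and (1.3) hold everywhere with $R=\omega=1$, and level sets are bounded.

**Theorem 3.1.** *Let $0\le\rho<1$ and $N\ge1$. For every deterministic method there are problems with $\rho_0\le1$ and optimal residual norm $\rho$ such that:*

(i) *if $\rho>0$, the residuals are quadratic, $n=3N$, and $\|r(x^N)-r^*\|\ge\sqrt{\gamma/2}\,e^{-(2N+1)\vartheta}$;*

(ii) *if $\rho\le\frac12$, then $n=1$ and $\|r(x^N)-r^*\|\ge c^{2^N}$.*

*Proof.* (i) Let $T=2N$, and define $q\in(0,1)$ by $\frac12(q+q^{-1})=\rho^{-2}$. Since $\cosh2\vartheta\ge\rho^{-2}$, we have $q\ge e^{-2\vartheta}$. Let $A$ be the symmetric $T\times T$ matrix with entries $\frac12$ next to the diagonal, $A_{TT}=q/2$, and zeros elsewhere. Then $\|A\|\le1$.

Put $\xi_i^*=\sigma q^i$, with $\sigma>0$ chosen so that $\|\xi^*\|^2=\rho^2-\rho^4$. The chain
$$\phi(\xi)=\tfrac\sigma2\xi_1+\tfrac12\xi^TA\xi$$
satisfies $\nabla\phi(\xi^*)=\rho^{-2}\xi^*$. Take the graph of $\psi(x)=\rho^2+\phi(\xi^*)-\phi(U^Tx)$.

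The point $U\xi^*$ is stationary and has residual norm $\rho$. By (2.1) it is a global minimizer. Also $\rho_0=\psi(0)\le1$, because $0\le\phi(\xi^*)\le\nabla\phi(\xi^*)^T\xi^*=1-\rho^2$. For the matrix $U$ of Lemma 3.1,
$$\|r(x^N)-r^*\|^2\ge\sum_{i>N}(\xi_i^*)^2=\frac{q^{2N}}{1+q^{2N}}\|\xi^*\|^2\ge\tfrac12q^{2N}\rho^2\gamma .$$
Since $\rho\ge e^{-\vartheta}$, this proves (i).

(ii) Choose $\kappa\in(0,\frac14]$ and a smooth function $B$ supported in $(-1,1)$, with $B=\kappa$ on $[-\frac12,\frac12]$ and $|B'|,|B''|\le\frac14$. Start with $\varphi_0(x)=x-\frac12$ and $z_0=a_0=\frac12$.

Suppose that $\varphi_j(x)=x-z_j$ on $I_j=(z_j-a_j,z_j+a_j)$, and that the points $x^0,\dots,x^j$ generated for $r=(\varphi_j,\rho)$ lie outside $I_j$. Set
$$\varphi_{j+1}(x)=\varphi_j(x)\pm a_j^2B\Big(\frac{x-z_j}{a_j}\Big),\qquad a_{j+1}=\kappa a_j^2,\qquad z_{j+1}=z_j\mp a_{j+1}.$$
This leaves the evaluations at $x^0,\dots,x^j$, and hence $x^{j+1}$, unchanged. The two candidates for $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. Choose the sign for which $x^{j+1}\notin I_{j+1}$.

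The derivatives of the added terms are nonzero on disjoint sets, so $\varphi_N'\ge\frac12$ and $|\varphi_N''|\le\frac14$. Thus $r=(\varphi_N,\rho)$ satisfies (1.3). Its image is a line, so (1.2) holds. Finally, $\rho_0\le1$ and
$$\|r(x^N)-r^*\|\ge a_N\ge(\kappa/2)^{2^N}.\qquad\square$$

**Corollary 3.1.** *Let $\omega\ge1$, $0\le\rho<1$ and $0<\epsilon\le\gamma/10$. Consider all problems, of all dimensions, that satisfy Assumption A and have $\rho_0\le1$ and optimal residual norm $\rho$. Let $N^*$ be the least $N\ge1$ for which some deterministic method guarantees $\|r(x^N)-r^*\|\le\epsilon$. Then*
$$c\,\Lambda(\rho,\epsilon)\le N^*\le C\omega^2\log(4\omega)\,\Lambda(\rho,\epsilon).$$

*Proof.* Here $\delta\ge\gamma$ and $\gamma^{-1/2}\le C\Lambda$, so (2.18) gives the upper bound.

Since $\sqrt{\gamma/2}\ge\sqrt\epsilon$, Theorem 3.1(i) gives $N^*\ge\log(1/\epsilon)/(6\vartheta)$. For $\rho>\frac12$ this is at least $c\Lambda$. For $\rho\le\frac12$, part (ii) also gives $N^*\ge c\log\log(1/\epsilon)$. □

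**Remark 3.1.** Consider any method $x_{k+1}=x_k-t_kB_k^{-1}\nabla f(x_k)$ with $0<t_k\le1$ and $B_k\succeq J(x_k)^TJ(x_k)$. This includes backtracking Gauss-Newton, Levenberg-Marquardt, and the hybrid method of [21].

Take $r(x)=(x,\rho-x^2/2)$ with $\gamma\le\frac13$ and $x_0=\sqrt\gamma$. Then $\rho_0\le1$, $B_k\ge1$ and $f'(x)=x(\gamma+x^2/2)$. Hence $(1-\frac32\gamma)x_k\le x_{k+1}\le x_k$. For $\epsilon\le\gamma/10$, such a method needs at least $\log(1/\epsilon)/(6\gamma)$ iterations. Algorithm 2.1 needs at most $C\gamma^{-1/2}\log(1/\epsilon)$ evaluations.

To treat the other side of the threshold, we hide the global minimizer on a second sheet of the surface.

**Lemma 3.2.** *Let $\rho\ge0$. Let $\psi$ be constant outside a bounded set, with $\|\nabla^2\psi\|\le1$, $\inf\psi>\rho$ and $\inf\psi\ge2-\rho$. For every bounded set $S$ there is a problem with optimal residual norm $\rho$ that satisfies Assumption A with $R=\omega=1$ and agrees with $(x,\psi(x))$ near $S$.*

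*Proof.* Let $\psi_\infty$ be the constant value. Choose $X>\rho+4$ so that $S$ and $\{\psi\ne\psi_\infty\}$ lie in $\{x_1<X-4\}$. Keep the graph for $x_1\le X$. For $x_1>X$, let the first and last components of $r$ follow a semicircle from height $\psi_\infty$ down to height $-\rho$, and then a horizontal ray in the reverse direction, both at unit speed. The other components are unchanged.

The semicircle has radius $(\psi_\infty+\rho)/2\ge1$. Hence $J$ is 1-Lipschitz and $\|Ju\|\ge\|u\|$, which gives (1.3). Level sets are bounded, and the optimal residual is $(0,\dots,0,-\rho)$.

For (1.2), we check that every open tangent unit ball misses the surface. Suppose the point of tangency has first coordinate at most $X-2$. Then the ball misses the bend and its own sheet. It misses the other sheet because the heights of the sheets differ by at least 2.

Otherwise the ball lies where the first coordinate exceeds $X-4$. There the surface agrees with the boundary of a convex set that is a union of balls of radius at least 1, so the ball again misses it. □

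**Theorem 3.2.** *Fix $0\le\rho<\rho_0$. For every deterministic method and every $N\ge1$, the following hold among problems with these values of $\rho$ and $\rho_0$.*

(i) *If $\rho_0+\rho\ge2$, there is a problem with $n=1$ such that $\|r(x^i)\|\ge\rho_0$ for all $i\le N$.*

(ii) *If $\rho_0+\rho>2$, there is a problem with $n=2N+1$ such that $\|g(x^i)\|\ge c_0/\sqrt{N+1}$ for all $i\le N$. Here $c_0>0$ depends only on $\rho$ and $\rho_0$.*

*Proof.* For (i), run the method on the graph of $\psi\equiv\rho_0$ and apply Lemma 3.2 to the points generated.

For (ii), we use a result of Carmon, Duchi, Hinder and Sidford [4, Lemmas 2 and 3]. For every $T$ there is a smooth chain $\phi$ on $\mathbb R^T$ with two properties:

- $\|\nabla\phi\|\le23\sqrt T$ and $\|\nabla^2\phi\|\le C$;
- whenever $\xi_T=0$, some index $j$ satisfies $|\xi_j|<1$ and $|\partial_j\phi(\xi)|>1$.

Let $T=N+1$. For small $a,\ell>0$, put $\sigma=a/(48\sqrt T)$ and
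$$\varphi(x)=\ell\sigma^2\big(\phi(U^Tx/\sigma)-\phi(0)\big).$$
Then $\|\nabla\varphi\|\le\frac{23}{48}\ell a$ and $\|\nabla^2\varphi\|\le C\ell$.

Choose a smooth function $\beta\ge0$ with $|\beta'|\le1$, $\beta(s)=s$ on $[0,a]$, and $\beta=0$ beyond $3a$. Let $\chi$ be a smooth radial cutoff equal to 1 for $\|x\|\le3a$ and to 0 for $\|x\|\ge4a$. Define
$$\psi(x)=\Big(\rho_0^2-2\int_0^{\|x\|}\beta(s)\,ds+2\chi(x)\varphi(x)\Big)^{1/2}.$$

The integral has Hessian of norm at most 1, and its value and gradient tend uniformly to zero with $a$. For fixed $a$, the function $\chi\varphi$ and its first two derivatives are $O(\ell)$, uniformly in $T$ and $U$. Letting first $\ell$ and then $a$ tend to zero, we get
$$\psi\to\rho_0,\qquad\nabla\psi\to0,\qquad\|\nabla^2\psi\|\le1/\rho_0+o(1),$$
uniformly. Since $\rho_0>\max\{1,\rho,2-\rho\}$, we can fix $a$ and $\ell$, depending only on $\rho$ and $\rho_0$, so that $\psi$ satisfies the hypotheses of Lemma 3.2 and $\|\nabla\psi\|\le1$. We also require $\|\nabla(\chi\varphi)\|\le a$ and $\ell\le1$.

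For the graph of $\psi$ we have $\|r(0)\|=\rho_0$ and
$$\nabla f(x)=\tau x+\nabla(\chi\varphi)(x),\qquad\tau=1-\beta(\|x\|)/\|x\|\ge0,$$
where $\tau=0$ for $\|x\|\le a$. Let $u_T^Tx=0$. There are three cases.

- If $\|x\|\ge3a$, then $\tau=1$ and $\|\nabla f\|\ge2a$.
- If $\|x\|<3a$ and $\tau>\ell/2$, then $\|x\|>a$ and $\|\nabla f\|\ge\ell a/48$.
- If $\|x\|<3a$ and $\tau\le\ell/2$, the index $j$ above gives $|u_j^T\nabla f|\ge\ell\sigma-\tau\sigma\ge\ell\sigma/2$.

In every case $\|\nabla f\|\ge\ell\sigma/2$. Since $\|J\|\le2$, we get $\|g(x)\|\ge\ell a/(192\sqrt T)$. Choose $U$ by Lemma 3.1, and then apply Lemma 3.2 to $x^0,\dots,x^N$. □

## 4 Conclusions

For full-rank problems satisfying Assumption A, the sum of the initial and optimal residual norms decides worst-case tractability. Below $2R$, Algorithm 2.1 converges to the global minimum. Its dependence on the accuracy has the best dimension-free deterministic order, from zero residuals up to residuals arbitrarily close to $R$. Above $2R$, even stationarity costs order $\epsilon^{-2}$, and the same algorithm attains this order.

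The lower bounds in Theorems 3.1(i) and 3.2(ii) use a dimension proportional to the number of evaluations. They therefore leave room for the eventual superlinear convergence of structured quasi-Newton methods in fixed dimension. We have not shown that the terms involving $\delta$ and $\omega$ in (2.18) are optimal. The numerical constants were chosen for the proofs, and we make no claim about practical performance.
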